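\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Exact sampling with a prescribed resultant]{Uniformly efficient exact
sampling of unit vectors with a prescribed resultant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given its resultant, a von Mises--Fisher sample is distributed as a collection
of uniform unit vectors conditioned on their sum. When the sum is zero, this is
a random closed equilateral polygon. We give an exact sampler for $N$ unit
vectors in $\R^d$ with a prescribed sum, whose expected cost is at most an
absolute constant times $Nd$, the size of the output. The bound is uniform over
$N\geq5$, $d\geq2$ and the resultant. For closed polygons in $\R^3$, the fastest
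previous exact sampler took quadratic time. The construction starts from the
hyperbolic form of the Ulrich--Wood proposal.
\end{abstract}

\maketitle

\section{The fixed-resultant sampling problem}

Let $n\geq1$ and $d=n+1$, and let $\nu$ be the uniform probability measure on
$\mathbb{S}^n\subset\R^d$. Given $R\in\R^d$ with $r=|R|<N$, we wish to draw
independent $X_1,\ldots,X_N\sim\nu$ conditioned on
\[
X_1+\cdots+X_N=R.
\]
To define this law for every $R$, note that the sum of two uniform vectors has
density
\[
p_2(y)\propto\frac{(4-|y|^2)^{n/2-1}}{|y|},\qquad 0<|y|<2.
\]
Given their sum $y$, the two vectors are $y/2\pm(1-|y|^2/4)^{1/2}W$, where $W$
is a uniform unit vector orthogonal to $y$. We call this \emph{splitting} $y$.
Let $\mu_{2,y}$ be $p_2(y)$ times the law of the split pair, and put
\[
\mu_{k,y}(\mathrm{d}x_1\cdots\mathrm{d}x_k)
=\nu(\mathrm{d}x_k)\,\mu_{k-1,y-x_k}(\mathrm{d}x_1\cdots\mathrm{d}x_{k-1}).
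\]
The mass $p_k(y)$ of $\mu_{k,y}$ is the density of a sum of $k$ uniform vectors,
and the target is $\pi_{N,R}=\mu_{N,R}/p_N(R)$. These measures are equivariant
under orthogonal maps. For $k\geq5$, and for $k\geq3$ when $n\geq2$, the measure
$\mu_{k,y}$ is the co-area measure on $\{x_1+\cdots+x_k=y\}$, since the points
with $x_1=\pm x_2$ form a subset of lower dimension. It is then invariant under
permutations. We take $N\geq5$ because $p_3$ and $p_4$ have infinite values in
the plane.

The law $\pi_{N,R}$ is that of a von Mises--Fisher sample given its sufficient
statistic. Exact conditional tests require draws from it, and Lockhart,
O'Reilly and Stephens \cite{los} used a Gibbs sampler for this purpose on the
circle. The case $R=0$ is the standard model of a ring polymer or random knot.
In $\R^3$ it can be sampled edge by edge by evaluating the densities $p_k$
\cite{mg}. Cantarella, Duplantier, Shonkwiler and Uehara \cite{cdsu} gave an
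exact sampler with expected cost $\Theta(N^{5/2})$, which Cantarella, Schumacher
and Shonkwiler \cite{css} reduced to $\Theta(N^2)$. Linear time is known for a
different, tightly confined model \cite{st}. In general dimension, the
conformal barycentre method of \cite{cobars} is fast, but its samples must be
reweighted. We know of no earlier exact sampler for $\pi_{N,0}$ with linear cost
in any dimension.

Power \cite{power} showed that a single von Mises--Fisher vector can be sampled
efficiently, uniformly over dimension and concentration. We prove the
corresponding statement for $\pi_{N,R}$: it can be sampled exactly in $O(Nd)$
expected operations, uniformly over all three parameters.

An operation is an arithmetic operation, comparison or elementary function
evaluation on real numbers, or the drawing of a uniform variate. The letters
$c,C$ denote positive absolute constants that may change from line to line, and
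the constants implicit in $O(\cdot)$ are absolute.

\subsection{The Ulrich--Wood proposal}\label{sec:uw}

The von Mises--Fisher law with axis $e\in\mathbb{S}^n$ and concentration
$\kappa$ has density $\exp(\kappa e^\top x)/Z(\kappa)$ relative to $\nu$. Write
$X=Te+\sqrt{1-T^2}\,W$, with $W$ a uniform unit vector orthogonal to $e$. Let
$B$ be distributed as one coordinate of a uniform point on $\mathbb{S}^n$. It
has density $c_n(1-B^2)^{n/2-1}$ with $c_n\geq c\sqrt n$, satisfies
$\E B^2=1/d$ and $\E B^4\leq3/d^2$, and can be drawn in $O(1)$ operations
\cite{ulrich}.

As observed in \cite{power}, the proposal of Ulrich and Wood
\cite{ulrich,wood} is a translation in the coordinate $\tanh^{-1}T$. With
parameter $t\in[0,1)$ and $v=1-t^2$, it sets
\begin{equation}\label{eq:proposal}
\zeta=1+tB,\qquad T=\frac{t+B}{\zeta}.
\end{equation}
Then $1-tT=v/\zeta$, and the proposed vector has density
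$q(X)=\zeta^nv^{-n/2}$ relative to $\nu$. Accepting it with probability
\begin{equation}\label{eq:uw}
\exp\{n(1-\zeta^{-1}-\log\zeta)\}
\end{equation}
gives the von Mises--Fisher law with $\kappa=nt/v$. By \cite[Theorem 1]{power},
the overall acceptance probability is at least $\sqrt{\mathrm{e}/(2\pi)}$, so
$T$ costs $O(1)$ expected operations.

Let $A=\E T$ under this von Mises--Fisher law, and put $\sigma=v/\sqrt n$.
Amos \cite{amos} proved that
\[
\frac{\kappa}{n/2+Q'}\leq A\leq\frac{\kappa}{n/2+Q},\qquad
Q=\sqrt{\kappa^2+\tfrac{n^2}{4}},\quad
Q'=\sqrt{\kappa^2+\left(\tfrac n2+1\right)^2}.
\]
Here $Q=n(1+t^2)/(2v)$, so the upper bound equals $t$, and
$Q'-Q\leq(n+1)/(2Q)$ gives $t-A\leq2t\sigma^2/(1+t^2)$. Integration by parts
gives $nA=\kappa\E[1-T^2]$, and hence
$\operatorname{Var}T=(t-A)(t+A+v/t)$. We obtain
\begin{equation}\label{eq:moments}
0\leq t-A\leq\sigma^2,\qquad
\operatorname{Var}T\leq2\sigma^2,\qquad
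A\geq\frac{\kappa d}{d^2+\kappa^2},
\end{equation}
where the last bound uses $n/2+Q'\leq d+\kappa^2/d$.

\subsection{The hyperbolic trial}\label{sec:hyp}

A \emph{$k$-trial with bound $H$} is a procedure which, on input $y$ with
$|y|<k$, either fails or returns a configuration with sub-probability law
$\mu_{k,y}/H(y)$. Repeating it until it succeeds gives an exact draw from
$\pi_{k,y}$.

Trials can be extended one vector at a time, as in Huber's sequential
rejection method \cite{huber}. Suppose that we have a $(k-1)$-trial with bound
$H'$. Draw $X_k$ with sub-probability density $H'(y-X_k)/H(y)$ relative to
$\nu$, fail if $|y-X_k|\geq k-1$, and otherwise run the $(k-1)$-trial at
$y-X_k$. The result is a $k$-trial with bound $H$.

We first construct trials whose bounds are constant multiples of $D_k^{b_k}$,
where
\[
D_k(y)=k^2-|y|^2,\qquad b_k=\frac{(k-1)n}{2}-1.
\]
Given $y$, draw $X$ from \eqref{eq:proposal} with axis $y/|y|$ (any axis if
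$y=0$) and $t=|y|/k$. Since $D_k(y)=k^2v$,
\begin{equation}\label{eq:cone}
D_{k-1}(y-X)=D_k(y)-2k(1-tT)=D_k(y)\left(1-\frac{2}{k\zeta}\right).
\end{equation}
Also $q(X)=(k\zeta)^nD_k(y)^{-n/2}$, so that
\begin{equation}\label{eq:identity}
\frac{D_{k-1}(y-X)^{b_{k-1}}}{q(X)}=k^{-n}D_k(y)^{b_k}\varphi_k(\zeta),
\qquad
\varphi_k(\zeta)=\zeta^{-n}\left(1-\frac{2}{k\zeta}\right)^{b_{k-1}},
\end{equation}
with both sides read as zero when $\zeta\leq2/k$. Differentiating,
\begin{equation}\label{eq:derivative}
(\log\varphi_k)'(\zeta)=\frac{n(\zeta_k-\zeta)}{\zeta(\zeta-2/k)},
\qquad \zeta_k=1-\frac{2}{kn}.
\end{equation}
If $b_{k-1}\geq0$, then $\varphi_k$ has a finite supremum $\varphi_k^\star$,
attained or approached at $\zeta_k$. Accept $X$ with probability
$w_k=\varphi_k(\zeta)/\varphi_k^\star$. By \eqref{eq:identity}, this
\emph{hyperbolic step} extends a trial with bound proportional to
$D_{k-1}^{b_{k-1}}$ to one with bound proportional to $D_k^{b_k}$.

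It remains to start the recursion. The density $p_2$ is singular, and we remove
the singularity with a partition of unity over the choice of the final pair, as
in multiple importance sampling \cite{vg}.

For $n\geq2$ we start at $k=3$. Take a hyperbolic step to obtain $X_3$, and
split $y-X_3$ into $X_1,X_2$. Accept with probability $1/\Lambda$, where
$\Lambda=\sum_{i<j}|X_i+X_j|$. This is legitimate because
$\sum_{i<j}|X_i+X_j|^2=3+|y|^2$, so that $1\leq\Lambda\leq6$. The accepted
triple has law
\[
\text{const}\cdot D_3(y)^{-b_3}\,\frac{|X_1+X_2|}{\Lambda}\,\mu_{3,y}.
\]
A uniformly random permutation replaces $|X_1+X_2|/\Lambda$ by $1/3$, and gives
the required $3$-trial.

For $n=1$ we start at $k=5$, where $b_5=1$. Let $\vartheta_i$ be the angle from
$y$ to $X_i$, and put
\[
\ell=\min\{\pi,D_5(y)^{1/2}\},\quad \ell'=\min\{\pi/2,2\ell\},\quad
\Lambda=\sum_{i<j}|\sin(\vartheta_i-\vartheta_j)|.
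\]
Every configuration with sum $y$ has $|\vartheta_i|\leq\ell$, because
$2\vartheta_i^2/\pi^2\leq1-\cos\vartheta_i\leq5-|y|$. Draw $\vartheta_5$
uniformly from $[-\ell,\ell]$. Independently draw $\vartheta_3-\vartheta_5$ and
$\vartheta_4-\vartheta_5$ as $\epsilon\pi\pm\ell'U^2$, with a fair bit
$\epsilon$, a fair sign and $U$ uniform on $(0,1)$. Split $y-X_3-X_4-X_5$ into
$X_1,X_2$, failing if its length is at least $2$.

This proposal covers all configurations with sum $y$. Let $\delta_j$ be the
distance from $\vartheta_j-\vartheta_5$ to $\pi\mathbb{Z}$, so that
$\delta_j\leq\pi\Lambda/2$. The density of
$(\vartheta_3,\vartheta_4,\vartheta_5)$ is
\[
q_0=\frac{1}{128\,\ell\ell'\sqrt{\delta_3\delta_4}}
\geq\frac{1}{128\pi D_5(y)\Lambda}.
\]
Accept with probability $1/(128\pi D_5(y)\Lambda q_0)$. Since
$p_2(X_1+X_2)\propto1/|\sin(\vartheta_1-\vartheta_2)|$, the accepted law is a
constant times
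$D_5(y)^{-1}\Lambda^{-1}|\sin(\vartheta_1-\vartheta_2)|\,\mu_{5,y}$. A random
permutation again gives the required trial.

For all $n\geq1$ and $k\geq5$ we now have a $k$-trial with bound proportional
to $D_k^{b_k}$, which we call the \emph{hyperbolic $k$-trial}.

\subsection{Short resultants}\label{sec:short}

When $N$ is much larger than $d$, the hyperbolic steps lose too much
probability, and we change to Gaussian bounds. Fix a constant $m_\star\geq11$,
and let
\[
m=\min\{N,\max(d,m_\star)\}.
\]
If $m=N$, use the hyperbolic $N$-trial. Otherwise define
\[
\tau_m=\frac{dm^2}{2b_m},\qquad
\tau_k=\frac{\tau_{k-1}^2}{\tau_{k-1}-1}\quad(k>m).
\]
Direct substitution gives $m+1\leq\tau_m\leq3m$, and induction then gives
\begin{equation}\label{eq:tau}
\tau_{k-1}+1\leq\tau_k\leq\tau_{k-1}+1.1,\qquad k+1\leq\tau_k\leq3k.
\end{equation}
For each $k\geq m$ we construct a trial with bound proportional to
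$\exp\{-d|y|^2/(2\tau_k)\}$.

At level $m$, continue with probability
\begin{equation}\label{eq:convert}
\left\{(1-t^2)\exp(t^2)\right\}^{b_m},\qquad t=|y|/m,
\end{equation}
and then run the hyperbolic $m$-trial. At a level $k>m$, put
$\kappa=d|y|/\tau_{k-1}$ and continue with probability
\[
\beta=Z(\kappa)\exp\{-\kappa^2/(2d)\}.
\]
Then draw $X_k$ from the von Mises--Fisher law with axis $y/|y|$ and
concentration $\kappa$. This is a valid extension because
\[
\exp\left(-\frac{d|y-X_k|^2}{2\tau_{k-1}}\right)
=\exp\left(-\frac{d}{2\tau_{k-1}}-\frac{d|y|^2}{2\tau_k}\right)
\beta\,\frac{\exp(\kappa\,y^\top X_k/|y|)}{Z(\kappa)}.
\]

There is no need to evaluate $\beta$. The series
$Z(\kappa)=\sum_j(\kappa^2/4)^j/\{j!\,(d/2)_j\}$ shows that
\[
\beta=\E\prod_{i=0}^{I-1}\left(1+\frac{2i}{d}\right)^{-1},\qquad
I\sim\mathsf{Poisson}\left(\frac{\kappa^2}{2d}\right).
\]
We generate the arrivals of a unit-rate Poisson process up to time
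$\kappa^2/(2d)$, and let the $(i+1)$-th arrival pass with probability
$(1+2i/d)^{-1}$, failing as soon as one does not pass. By Jensen's inequality,
\begin{equation}\label{eq:beta}
-\log\beta\leq\frac{\E[I(I-1)]}{d}=\frac{d|y|^4}{4\tau_{k-1}^4}.
\end{equation}

Above level five, every decision depends only on $|y|$ and on the cosine $T$
between $y$ and the new vector, and $|y-X|^2=|y|^2+1-2|y|T$. We therefore store
only these scalars, and run the $5$-trial at an arbitrary vector of the correct
length. After a success, we draw the transverse directions $W$, assemble
$X_N,\ldots,X_6$, and reflect the last five vectors into position. This
assembly costs $O(Nd)$ operations and is done only once.

\subsection{Long resultants}\label{sec:long}

For large $r$ we begin with independent von Mises--Fisher vectors. A reflection
can correct the direction of their sum, so only its length has to be matched.
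We match it by extracting independent fair bits, each of which moves the sum by
a fixed vector. Extracting a Bernoulli part is a classical device for local
limit theorems \cite{mcdonald}. For linear-time sampling of conditioned sums on
a lattice, see \cite{devroye,bs}.

Fix an axis $e$, and write $y=(y_\parallel,y_\perp)$ for the components of $y$
along and orthogonal to $e$. Fix $t\in(0,1)$, to be tuned later, with
$v,\kappa,\sigma,A$ as in Section~\ref{sec:uw}. Put
\[
h=\frac{\sigma}{8},\qquad \omega=\frac{n}{10v},\qquad b=b_5=2n-1,\qquad
L=\left\lfloor\frac{N-5}{2}\right\rfloor.
\]

The sum $Y$ of two von Mises--Fisher vectors has density proportional to
$g(y)=\exp(\kappa y_\parallel)p_2(y)$. Choose a fair sign, and \emph{mark} $Y$
with probability $\min\{1,g(Y\pm he)/g(Y)\}$. Let $\eta$ be the overall
probability of a mark. A marked sum is written as $Y=z+\epsilon he$, where
$\epsilon=0$ if the sign was $+$ and $\epsilon=1$ otherwise. On the marked
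event, $(z,\epsilon)$ has density proportional to $\min\{g(z),g(z+he)\}$. Thus
$\epsilon$ is a fair bit independent of $z$.

Five vectors are reserved for the final correction. For $|y|<5$ define
\[
f(y)=\exp\{-\omega(y_\parallel-5t)^2\}\left(\chi\exp(1-\chi)\right)^b,
\qquad \chi=\frac{\omega D_5(y)}{b},
\]
and put $f=0$ elsewhere. Then $0\leq f\leq1$ and, since $10\omega t=\kappa$,
\begin{equation}\label{eq:f}
\exp(-\omega|y_\perp|^2)f(y)\propto\exp(\kappa y_\parallel)D_5(y)^b.
\end{equation}
In particular, $f$ is log-concave in $y_\parallel$.

We also have $\int f\,\mathrm{d}y_\parallel\leq23\sigma$. For $t\leq1/2$, the
Gaussian factor gives the bound $\sqrt{\pi/\omega}\leq7\sigma$. For $t>1/2$,
the same factor bounds the integral over $y_\parallel<1$ by
$1/(3\omega)\leq10\sigma/3$. On $y_\parallel\geq1$ we have
$|\mathrm{d}D_5|\geq2\,\mathrm{d}y_\parallel$, and Stirling's inequality
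$b!\leq b^{b+1/2}\mathrm{e}^{1-b}$ bounds the integral by
$\mathrm{e}\sqrt b/(2\omega)\leq5\sqrt2\,\mathrm{e}\,\sigma$. By unimodality,
\begin{equation}\label{eq:lattice}
\sum_{j\in\mathbb{Z}}f(y+jhe)\leq1+\frac{23\sigma}{h}=185
\qquad\text{for every }y.
\end{equation}

One attempt proceeds as follows.
\begin{enumerate}
\item Draw $L+1$ independent pair sums, with their marks. Fail if none is
marked, and otherwise delete a uniformly chosen marked sum. Let $K$ be the
number of marked sums that remain. If $N-5$ is odd, draw one further
von Mises--Fisher vector.
\item Set all $K$ bits to zero, and let $V$ be the total of the resulting pair
sums and the further vector, if any. Draw $y_\perp$ with Gaussian density
proportional to $\exp(-\omega|y_\perp|^2)$. Put $S_\perp=V_\perp+y_\perp$. Fail
if $|S_\perp|\geq r$, and otherwise put
$S_\parallel=(r^2-|S_\perp|^2)^{1/2}$.
\item For $0\leq j\leq K$ put $y^{(j)}=S-V-jhe$. Choose $J=j$ with probability
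\[
P_j=\frac{K+1}{185\sqrt{L+1}}\binom Kj2^{-K}f(y^{(j)}),
\]
and fail with the remaining probability.
\item Set a uniformly chosen subset of $J$ bits to one, and split all the pair
sums. Run the hyperbolic $5$-trial at $y^{(J)}$. If it succeeds, apply to all
$N$ vectors a reflection taking $S$ to $R$, and return them.
\end{enumerate}
Since $\binom Kj2^{-K}\leq(K+1)^{-1/2}$ and $K\leq L$, the bound
\eqref{eq:lattice} gives $\sum_jP_j\leq1$.

To check exactness, observe that the sums retained in step (1) have density
\begin{equation}\label{eq:delete}
\frac{(L+1)\eta}{K+1}
\end{equation}
relative to $L$ independent sums with marks. Indeed, the deleted sum can occupy
any of $L+1$ positions, is marked with probability $\eta$, and is selected with
probability $1/(K+1)$. Steps (3) and (4) choose each bit vector with probability
proportional to $(K+1)2^{-K}f(y)$, where $y=y^{(J)}$. The factor $K+1$ cancels
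the denominator of \eqref{eq:delete}, and $2^{-K}$ restores the law of the fair
bits.

After summing over marks and using \eqref{eq:f}, the final pair sums
$Y_1,\ldots,Y_L$ and $y_\perp$ therefore have sub-probability density
proportional to
\[
\exp(\kappa S_\parallel)\,D_5(y)^b\prod_{i=1}^Lp_2(Y_i).
\]
There is a further factor $\nu(\mathrm{d}X_N)$ when $N-5$ is odd. The $5$-trial
replaces $D_5(y)^b$ by $\mu_{5,y}$. The change of variable from $y_\perp$ to
$S_\perp$ is a translation, and $S$ is a function of $S_\perp$. Given $S$ and
success, the configuration thus has law $\pi_{N,S}$, and the reflection takes
this to $\pi_{N,R}$.

\subsection{Uniform efficiency}

\begin{thm}\label{thm:main}
There are absolute constants $C_\star$, $m_\star$ and $C$ with the following
property. Let $d\geq2$, $N\geq5$ and $|R|<N$. If $|R|^2\leq C_\star N$, repeat
the trial of Section~\ref{sec:short} until it succeeds. Otherwise do the same
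with the attempt of Section~\ref{sec:long}, with $t$ chosen to satisfy
\eqref{eq:tune} below. The output has law $\pi_{N,R}$, and the expected number
of operations, including the choice of $t$, is at most
\[
CNd.
\]
In particular, a random closed equilateral $N$-gon in $\R^d$ can be sampled
exactly in $O(Nd)$ expected operations.
\end{thm}

\begin{proof}
Exactness was established above, so it remains to bound the cost.

\smallskip\noindent\emph{Success of the hyperbolic trial.}
Let $s_m(y)$ be the success probability of the hyperbolic $m$-trial. We claim
that, for $|y|<m$,
\begin{align}
s_m(y)&\geq c(m)>0 &&(m\geq5),\label{eq:s1}\\
s_m(y)&\geq\frac cm\exp\left(-\frac{C|y|^2}{m}\right)
&&(5\leq m\leq d),\label{eq:s2}
\end{align}
where $c(m)$ depends only on $m$. In particular, $0<p_N(R)<\infty$.

Run the proposals from level $m$ down to level $3$ without acceptance tests.
Write $y_k$ for the remaining sum at level $k$, and $t_k=|y_k|/k$. Let
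$\mathcal{E}$ be the event that all the variables $B$ used lie in
$[-1/4,1/4]$. Each does so with probability at least $\max\{c,1-C/d^2\}$, by
the fourth moment bound. Hence $\Prob(\mathcal{E})\geq c^m$, and
$\Prob(\mathcal{E})\geq c$ when $m\leq d$.

Given $\mathcal{E}$, the variables $B$ are independent and symmetric, with
second moments at most $1/d$. Every $\zeta$ lies in $[3/4,5/4]$, so
$|y_k|<k$ throughout by \eqref{eq:cone}. If $kn\geq8$, then also
$\zeta_k\geq3/4$. Between $\zeta$ and $\zeta_k$, the denominator in
\eqref{eq:derivative} is then at least $1/16$, and at least $1/2$ when
$k\geq24$. Consequently
\[
-\log w_k\leq8n(\zeta-\zeta_k)^2,\qquad\text{and}\qquad
-\log w_k\leq n(\zeta-\zeta_k)^2\quad\text{if }k\geq24,
\]
while
\[
\E\left[n(\zeta-\zeta_k)^2\mid y_k,\mathcal{E}\right]\leq t_k^2+4/k^2.
\]
For the finitely many pairs $(k,n)$ with $kn<8$, the function $\varphi_k$ is
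bounded below on $[3/4,5/4]$. So $\E[-\log w_k\mid\mathcal{E}]\leq C$ for every
hyperbolic step that is used.

For $n\geq2$, the bound $\Lambda\leq6$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
s_m(y)\geq\frac16\,\Prob(\mathcal{E})
\exp\left(\sum_{k=3}^m\E[\log w_k\mid\mathcal{E}]\right),
\end{equation}
which implies \eqref{eq:s1}. For $n=1$, use $p_2\geq cD_2^{b_2}$ and apply
\eqref{eq:identity} three times. This gives
$p_5(y)\geq cD_5(y)\E[\varphi_5\varphi_4\varphi_3]\geq cD_5(y)$, so that
$s_5\geq c$. Jensen's inequality for the steps with $k\geq6$ then gives
\eqref{eq:s1} in this case too.

For \eqref{eq:s2}, rewrite \eqref{eq:cone} as
\[
t_{k-1}^2=t_k^2+(1-t_k^2)\,\frac{1+2k(\zeta^{-1}-1)}{(k-1)^2}.
\]
By symmetry of $B$, the conditional mean of $\zeta^{-1}-1$ lies in
$[0,2t_k^2/d]$. Therefore
\[
\E[t_{k-1}^2\mid y_k,\mathcal{E}]
\leq\left(1+\frac{9}{dk}\right)t_k^2+\frac{1}{(k-1)^2}.
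\]
For $m\leq d$, iteration gives
\[
\E[t_k^2\mid\mathcal{E}]
\leq\left(1+\frac{C\log d}{d}\right)\left(t_m^2+\frac{1}{k-1}\right).
\]
The sum of these bounds over $24\leq k\leq m$ is at most $\log m+C+Cmt_m^2$.
Substituting into \eqref{eq:jensen} proves \eqref{eq:s2}.

\smallskip\noindent\emph{Tuning for long resultants.}
Suppose that $r^2>C_\star N$, where $C_\star\geq2$ will be chosen below. Note
that $N>C_\star$, because $r<N$. Define $a\in(0,1)$ by
\[
N^2a^2+N(1-a^2)=r^2.
\]
We choose $t$ so that
\begin{equation}\label{eq:tune}
|A-a|\leq\sigma/\sqrt N.
\end{equation}
If $1-a^2\leq\sqrt{n/N}$, then $t=a$ suffices, by \eqref{eq:moments}.

Otherwise consider the interval of $t$ on which
$(1-a^2)/3\leq v\leq1-a^2$. By \eqref{eq:moments}, $A-a$ changes sign on this
interval. On it we have $\kappa\leq3\sqrt{nN}$ and
$\sigma/\sqrt N\geq1/(3N)$, and
\[
0\leq\frac{\mathrm{d}A}{\mathrm{d}t}
=\frac{n(1+t^2)}{v^2}\operatorname{Var}T\leq4.
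\]
Hence $O(\log N)$ bisection steps suffice, with $A=Z'(\kappa)/Z(\kappa)$
evaluated to a small multiple of $1/N$. Each evaluation needs
$O(\kappa+\log N)$ terms of the series for $Z$ and $Z'$, since the terms
decrease geometrically once $j>\kappa$. The total cost is $O(Nd)$.

\smallskip\noindent\emph{The marking probability.}
We show that $\eta\geq c$. Let $Y$ be the sum of two von Mises--Fisher vectors,
with components $(T,W)$ and $(T',W')$, and define $B,B'$ through
\eqref{eq:proposal}. Consider the event
\[
B,B'\in\left[\frac{1}{8\sqrt n},\frac{1}{4\sqrt n}\right],\qquad
-\frac{2}{\sqrt n}\leq W^\top W'\leq0.
\]
The density of $B$ is at least its proposal density times \eqref{eq:uw}, and
\eqref{eq:uw} is at least $\exp(-nB^2/2)$ for $B\geq0$. Also $W^\top W'$ is
symmetric with variance $1/n$. So this event has probability at least $c$.

On the event, $T-t=vB/\zeta\in[\sigma/10,\sigma/4]$. Moreover
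$1-T^2=v(1-B^2)/\zeta^2$ is at least $3v/5$ and equals $v\{1+O(n^{-1/2})\}$.
The same holds for $T'$. Since $D_2(Y)$ is the squared distance between the two
vectors,
\[
h\leq Y_\parallel=2t+O(\sigma),\qquad
\tfrac65v\leq D_2(Y)=2v\{1+O(n^{-1/2})\}.
\]
It follows that $\xi=(2Y_\parallel h+h^2)/D_2(Y)$ satisfies $0\leq\xi\leq1/2$
and $\xi=2th/v+O(1/n)$. Also $|Y+he|\leq2|Y|$. Using $\kappa=nt/v$ and
$\xi^2=O(1/n)$, we find
\[
\log\frac{g(Y+he)}{g(Y)}
\geq\kappa h+\left(\frac n2-1\right)\log(1-\xi)-\log2\geq-C.
\]
Thus $\eta\geq c$.

\smallskip\noindent\emph{Success for long resultants.}
The density \eqref{eq:delete} is at least $\eta$, and $s_5\geq c$. We may
therefore work with $L$ independent pair sums, and it suffices to show that
some $P_j$ is at least $c$ with probability at least $c$.

The variable $n|y_\perp|^2/(5v)$ is chi-squared with $n$ degrees of freedom, so
it lies in $[n-3\sqrt n,n]$ with probability at least $1/4$. Condition on such
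a value of $y_\perp$. If $|y_\parallel-5t|\leq h$, then
$18v\leq D_5(y)=20v+O(\sigma)$, whence $0.9\leq\chi=1+O(n^{-1/2})$. Since also
$\omega h^2\leq1$, we obtain
\begin{equation}\label{eq:core}
f(y)\geq c\qquad\text{whenever }|y_\parallel-5t|\leq h.
\end{equation}

Let $X_6,\ldots,X_N$ be the independent von Mises--Fisher vectors originally
drawn, and let $J_0$ be the number of their bits originally equal to one. Put
$U=X_6+\cdots+X_N+(5t,y_\perp)$. Then $U_\perp=S_\perp$, and
\begin{equation}\label{eq:yj}
y^{(j)}_\parallel=5t+(S_\parallel-U_\parallel)-(j-J_0)h.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:tune},
$\E(U_\parallel-Na)^2\leq CN\sigma^2$.

Next expand $|U_\perp|^2$. Each diagonal term $1-T_i^2$ is within $O(\sigma)$
of $1-a^2$ in $L^2$, and $|y_\perp|^2=5(1-a^2)+O(\sigma)$. The $O(N^2)$ cross
terms are centred and uncorrelated. Each has variance $O(v^2/n)=O(\sigma^2)$,
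because $\E[1-T_i^2]\leq1-A^2\leq3v$. Therefore
\[
\E\left(|S_\perp|^2-N(1-a^2)\right)^2\leq CN^2\sigma^2.
\]
For $C_\star$ large, Chebyshev's inequality shows that the following hold
together with probability at least $1/2$, with $C$ independent of $C_\star$:
\begin{gather*}
|U_\parallel-Na|\leq C\sigma\sqrt N,\qquad
\left||S_\perp|^2-N(1-a^2)\right|\leq C\sigma N,\\
K\geq\eta L/2,\qquad |J_0-K/2|\leq C\sqrt N.
\end{gather*}

Now $r^2-N(1-a^2)=N^2a^2\geq(C_\star-1)N$ and $\sigma\leq1$. For $C_\star$
large, these bounds imply $|S_\perp|<r$ and
\[
|S_\parallel-Na|\leq\frac{C\sigma N}{Na}\leq C\sigma\sqrt N.
\]
By \eqref{eq:yj}, there is an integer $j$ with
$|y^{(j)}_\parallel-5t|\leq h$ and $|j-K/2|\leq C\sqrt N$. Since $K\geq cN$ and
$N>C_\star$, a final increase of $C_\star$ ensures that $|j-K/2|\leq K/4$.
Stirling's formula gives $\binom Kj2^{-K}\geq c/\sqrt K$, and \eqref{eq:core}
gives $P_j\geq c$. This fixes $C_\star$.

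An attempt costs $O(Nd)$ expected operations, since all the $P_j$ can be
computed from scalars in $O(N)$ operations. The theorem follows for long
resultants.

\smallskip\noindent\emph{Success for short resultants.}
Suppose that $r^2\leq C_\star N$. We show that the trial succeeds with
probability at least $c/m$. Constants may now depend on $C_\star$ and
$m_\star$, both of which are absolute. If $m=N$, the claim follows from
\eqref{eq:s1} and \eqref{eq:s2}.

For $m<N$, run the von Mises--Fisher steps from level $N$ to level $m$ without
any tests, and write $u_k=|y_k|^2$. Consider a level $k>m$ with
$|y_k|\leq k/2$, and abbreviate $\tau=\tau_{k-1}$. By \eqref{eq:tau},
$\kappa/d=|y_k|/\tau\leq1/2$, so \eqref{eq:moments} gives
$\E[T\mid y_k]\geq4|y_k|/(5\tau)$. Squaring $u_{k-1}=u_k+1-2|y_k|T$, we obtain
\[
\E[u_{k-1}^2\mid y_k]
\leq\left(1-\frac{16}{5\tau}\right)u_k^2+10u_k+2
\leq\left(1-\frac3\tau\right)u_k^2+127\tau.
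\]
Let $F_k=u_k^2\,\mathbf{1}\{|y_j|\leq j/2\text{ for all }j>k\}$ and
$C_2=\max\{160,C_\star^2\}$. Since
$(\tau+1.1)^2(1-3/\tau)\leq\tau^2-0.8\tau$, downward induction from $k=N$ gives
\[
\E F_k\leq C_2\tau_k^2\leq9C_2k^2\qquad(m\leq k\leq N).
\]
Let $\mathcal{G}$ be the event that $|y_k|\leq k/2$ for all $m\leq k\leq N$.
Considering the first level at which this fails,
\[
\Prob(\mathcal{G}^c)\leq\sum_{k=m}^N\frac{16\,\E F_k}{k^4}
\leq\frac{144C_2}{m-1}.
\]
We fix $m_\star\geq288C_2+1$, so that $\Prob(\mathcal{G})\geq1/2$.

On $\mathcal{G}$, the probability \eqref{eq:convert} is at least
$\exp(-b_mu_m^2/m^4)$. Combine this with \eqref{eq:beta}, and with
\eqref{eq:s1} or \eqref{eq:s2} according as $m=m_\star$ or $m=d$. Given the
path, the probability of passing every test is at least $(c/m)\exp(-\Xi)$,
where
\[
\Xi=\sum_{k=m+1}^N\frac{du_k^2}{4k^4}+\frac{du_m^2}{2m^3}+\frac{Cu_m}{m}.
\]
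The moment bound and $d\leq m$ give $\E[\Xi\mathbf{1}_{\mathcal{G}}]\leq C$.
Jensen's inequality, conditional on $\mathcal{G}$, proves the claim.

\smallskip\noindent\emph{Cost for short resultants.}
The $5$-trial costs $O(d)$ operations. Each earlier level costs $O(1)$ expected
operations, apart from Poisson arrivals after the first. Each such arrival ends
the entire trial with probability at least $2/(d+2)$, so their expected number
per trial is at most $(d+2)/2$. A trial therefore costs $O(N+d)$ in
expectation.

The expected number of trials is $O(m)$, and $m\leq\min\{N,m_\star d\}$.
Including the final assembly, the expected cost is $O(m(N+d)+Nd)=O(Nd)$.
\end{proof}

\subsection{Comments and outlook}
\begin{enumerate}
\item Writing down the output takes $Nd$ operations, so the order in
Theorem~\ref{thm:main} is optimal in both $N$ and $d$. For closed polygons in
$\R^3$, it improves the quadratic cost of \cite{css} to linear.

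\item Given $N\geq5$ observations from a von Mises--Fisher law with unknown axis
and concentration, independent draws from $\pi_{N,R}$ at the observed resultant
are exchangeable with the data. Any goodness-of-fit statistic thus has a Monte
Carlo test which is valid in finite samples. Each replicate is generated at
the same order of cost as an unconditional sample.

\item The quantity $D_k(y)$ is the squared Lorentz norm of $(k,y)$, and the
hyperbolic step proposes a direction that is uniform in the rest frame of this
vector. Lorentz boosts are used similarly to generate particle momenta with a
fixed total \cite{kse}, where the lengths of the momenta are free. The test
$w_k$ is what accounts for unit lengths. As $k\to\infty$ it converges to
\eqref{eq:uw}, so the Ulrich--Wood sampler is the limiting case of one
hyperbolic step.

\item The constants in the proof are large and have not been optimised, and we
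make no claim about practical speed or floating-point behaviour. The thresholds
$C_\star$ and $m_\star$ affect only the running time: whenever either procedure
succeeds, its output is exact.

\item Unequal edge lengths, which \cite{cobars} treats by reweighting, are not
covered here. It would be interesting to know whether they admit an exact
sampler whose cost is nearly linear, uniformly over the lengths.
\end{enumerate}

\end{document}
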